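\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm, mathrsfs}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ind}{\bs 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\TT}{\mathsf T}
\newcommand{\MM}{\mathbb M}
\newcommand{\KK}{\mathbb K}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathscr F}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\wto}{\stackrel{w}{\to}}
\allowdisplaybreaks

\title{\textbf{Asymptotically efficient volatility change point detection for linear parabolic SPDEs}}
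\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test whether the volatility of a linear parabolic stochastic partial differential equation on $(0,1)^d$ is constant, given observations at $N$ times and $m$ interior grid points. The coefficients of the operator and the spectrum of the noise are unknown. We construct a CUSUM statistic whose null distribution converges to the Kolmogorov distribution as $N\to\infty$, uniformly over the spatial grid and for every initial value in $L^2$. Its detection boundary is of order $(Nm)^{-1/2}$. The test of Tonaki, Kaino and Uchida, by comparison, requires balance conditions and is built on one coordinate process, which cannot reveal changes of order smaller than $N^{-1/2}$. We show that our rate is minimax optimal. Moreover, tests based on our CUSUM process attain the asymptotic power envelope of the model in which all other parameters are known.

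\begin{center}
\textbf{Keywords and phrases}
\end{center}
Adaptive test, change point detection, high frequency spatio-temporal data, local asymptotic normality, minimax rate, stochastic partial differential equations.
\end{abstract}

\section{Introduction}

Cumulative sums have been a basic tool for detecting structural changes since the work of Page \cite{Page}, and Incl\'an and Tiao \cite{IT} applied them to squared observations to find changes of variance. When a random field is recorded at many sites, a change in the intensity of its driving noise affects all sites at once. One therefore expects that much smaller changes can be detected from spatio-temporal data than from a single time series.

We examine this question for the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\dd X_t(y)=(\theta_2\triangle+\theta_1\cdot\nabla+\theta_0)X_t(y)\,\dd t+\sigma(t)\,\dd W_t^Q(y),
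\quad (t,y)\in[0,1]\times D,
\end{equation}
on $D=(0,1)^d$ with zero Dirichlet boundary values. The solution is observed at $N$ equidistant times on a grid with $m$ interior points. The null hypothesis is that the volatility $\sigma$ is constant.

For discretely observed diffusions and semimartingales, volatility changes were studied by Song and Lee \cite{SL}, Iacus and Yoshida \cite{IY}, Bibinger et al.\ \cite{BJV} and Brutsche and Riepl \cite{BR}, among others. Rei{\ss} et al.\ \cite{RST} and Tiepner and Trottner \cite{TT} estimated a spatial discontinuity of the diffusivity in a stochastic heat equation. Volatility estimation for SPDEs from discrete data is treated by Bibinger and Trabs \cite{BT}, Chong \cite{Chong}, Hildebrandt and Trabs \cite{HT} and Bossert \cite{Bossert}. In particular, for $d=1$, white noise and known operator, a constant volatility can be estimated at rate $(Nm)^{-1/2}$ by the methods of \cite{BT,HT}. The estimators there reach the efficient variance only if $N=o(m)$.

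The closest work is that of Tonaki, Kaino and Uchida \cite{TKU}, who introduced the present testing problem. They approximate one coordinate process of $X$ at $n\le N$ times and form the CUSUM statistic of its squared increments. Their Theorems 2.1 and 2.2 give the Kolmogorov limit under the null hypothesis and consistency against fixed step alternatives. They assume regularity, moment and independence conditions on the coordinates of $X_0$, a sufficiently accurate estimator of $\theta_1/\theta_2$, and balance conditions. If $1/M_1,\ldots,1/M_d$ are the spatial meshes and $\alpha$ is the damping parameter of the noise, the balance conditions imply
\begin{equation}\label{balance}
n^{3/2}=o\bigl((\min\nolimits_aM_a)^{\min\{2+2\alpha-d,\,2\}}\bigr).
\end{equation}
Thus the effective sample size of their test is $n$, although $Nm$ values are observed.

In this paper we obtain both conclusions of \cite{TKU}, for a new statistic, without any of these assumptions. We need only $N\to\infty$. The dimension is arbitrary, and the spatial grid may be fixed, anisotropic or arbitrarily fine. The effective sample size becomes $(1+o(1))Nm$, and we prove that this is optimal in both the rate and the constant.

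The main difficulty is that $m$ may be arbitrarily large compared with $N$, while each spatial frequency has its own unknown covariance function. Small biases per frequency could therefore dominate the statistic. We use three devices. The first is the exact aliasing formula on a grid, for which see Hildebrandt \cite{Hild} when $d=1$. It lets us treat aliased coordinates as data instead of as an approximation error. The second is to estimate all nuisance quantities on a vanishing fraction of the sample, an idea of Bickel \cite{Bickel}. The remaining data are then nearly stationary given the estimates, so the bias cancels in the CUSUM. The third is a least squares estimator of $\theta_1/\theta_2$ whose contrast directly controls the leakage of variance from low to high frequencies.

Section \ref{sec2} defines the statistic and states the results on its null distribution, power and optimality. Section \ref{sec3} discusses the cases $d=1,2$. The proofs are in Section \ref{sec4}, and the preliminary estimators are analysed in Appendix \ref{secA}.

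\section{Main results}\label{sec2}

We use the model of \cite{TKU}. Let $\theta_0\in\mathbb R$, $\theta_1\in\mathbb R^d$, $\theta_2>0$, $\kappa^*=\theta_1/\theta_2$ and $1_d=(1,\ldots,1)^\TT$. For $l\in\mathbb N^d$, put
\[
e_l(y)=2^{d/2}\ee^{-\kappa^*\cdot y/2}\prod_{a=1}^d\sin(\pi l_ay^{(a)}),
\qquad
\lambda_l=\theta_2\pi^2|l|^2+\frac{|\theta_1|^2}{4\theta_2}-\theta_0,
\]
and suppose that $\lambda_{1_d}>0$. The $e_l$ form an orthonormal basis of $L^2(D,\ee^{\kappa^*\cdot y}\dd y)$, whose norm we denote by $\|\cdot\|_D$. The noise is $W_t^Q=\sum_l\gamma_l^{-\alpha/2}w_l(t)e_l$ with independent standard Brownian motions $w_l$. Here $\alpha\ge0$, $\alpha>d/2-1$, and $\{\gamma_l\}$ is any sequence such that $\gamma_l/|l|^2$ is bounded away from $0$ and $\infty$. The volatility is deterministic, measurable, positive and bounded. The initial value $X_0=\sum_lx_l(0)e_l$ is any $L^2(D)$-valued random variable independent of the noise. The mild solution of \eqref{spde} is
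\begin{equation}\label{mild}
X_t(y)=\sum_{l\in\mathbb N^d}x_l(t)e_l(y),
\qquad
x_l(t)=\ee^{-\lambda_lt}x_l(0)+\gamma_l^{-\alpha/2}\int_0^t\sigma(s)\ee^{-\lambda_l(t-s)}\dd w_l(s).
\end{equation}
Since $\sum_l\gamma_l^{-\alpha}/\lambda_l<\infty$, the series converges in probability for each $t>0$ and $y$. The parameters $\theta=(\theta_0,\theta_1,\theta_2)$, $\alpha$, $\{\gamma_l\}$ and the law of $X_0$ are unknown and do not depend on $N$.

For $M=(M_1,\ldots,M_d)$ with integers $M_a\ge2$, let
\[
\MM=\prod_{a=1}^d\{1,\ldots,M_a-1\},\quad m=|\MM|,\quad t_i=\frac iN,\quad y_j=\Bigl(\frac{j_1}{M_1},\ldots,\frac{j_d}{M_d}\Bigr)^\TT .
\]
We observe $X_{t_i}(y_j)$ for $1\le i\le N$ and $j\in\MM$. All limits are taken as $N\to\infty$ along an \emph{arbitrary} sequence $M=M(N)$.

\subsection{The test statistic and its null distribution}

The hypotheses are
\begin{align*}
H_0&:\ \sigma(t)=\sigma^*\text{ on }[0,1]\text{ for some }\sigma^*>0,\\
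H_1&:\ \sigma\text{ is a right-continuous step function with jumps at }0<\tau_1<\cdots<\tau_r<1,\ r\ge1 .
\end{align*}
Choose $L=L_N\to\infty$ with $\log L/\log N\to0$, for instance $L=\log N$, and set
\begin{gather*}
p=\lfloor N^{1/4}\rfloor,\qquad q=\Bigl\lfloor\frac N{pL}\Bigr\rfloor,\qquad J=\Bigl\lfloor\frac Np\Bigr\rfloor-3q,\\
\overline M=\max_aM_a,\qquad \KK=\{k\in\MM:\max_ak_a\ge\overline M/L\},\qquad \nu=Jp|\KK| .
\end{gather*}
By considering a coordinate with $M_a=\overline M$, we see that $|\MM\setminus\KK|\le2m/L$. Hence
\begin{equation}\label{nu}
\nu/(Nm)\to1 .
\end{equation}

Let $S$ be the matrix of the discrete sine transform,
\[
S_{kj}=\prod_{a=1}^d\sqrt{2/M_a}\,\sin(\pi k_aj_a/M_a),\qquad k,j\in\MM .
\]
It is symmetric and orthogonal. For $\kappa\in\mathbb R^d$, define
\[
Z_{i,k}(\kappa)=\sum_{j\in\MM}S_{kj}\,\ee^{\kappa\cdot(y_j-1_d/2)/2}\bigl(X_{t_i}(y_j)-X_{t_{i-1}}(y_j)\bigr).
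\]
We group these increments into time blocks of length $p$:
\[
\bs Z_{b,k}(\kappa)=\bigl(Z_{(b-1)p+1,k}(\kappa),\ldots,Z_{bp,k}(\kappa)\bigr)^\TT .
\]
Blocks $q+1,\ldots,2q$ are the \emph{training blocks}, and blocks $3q+1,\ldots,3q+J$ are the \emph{test blocks}. The other blocks are not used.

Let $\widehat\kappa$ be a measurable minimizer over $\Xi_N=[-\log N,\log N]^d$ of the high frequency energy
\[
F(\kappa)=\sum_{b=q+1}^{2q}\sum_{k\in\KK}|\bs Z_{b,k}(\kappa)|^2 .
\]
Put $\widehat v=F(\widehat\kappa)/(qp|\KK|)$ and $\widehat r=N^{-1/10}\,\widehat v$. For $k\in\KK$, let
\[
\widehat A_k=\biggl(\frac1q\sum_{b=q+1}^{2q}\bs Z_{b,k}(\widehat\kappa)\bs Z_{b,k}(\widehat\kappa)^\TT+\widehat rI_p\biggr)^{-1}.
\]
The whitened energy of the $b$-th test block is
\[
V_b=\sum_{k\in\KK}\bs Z_{3q+b,k}(\widehat\kappa)^\TT\widehat A_k\,\bs Z_{3q+b,k}(\widehat\kappa),\qquad b=1,\ldots,J .
\]
The CUSUM process and the test statistic are
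\[
C_N(t)=\sqrt{\frac\nu2}\,\Biggl(\frac{\sum_{b=1}^{\lfloor Jt\rfloor}V_b}{\sum_{b=1}^JV_b}-\frac{\lfloor Jt\rfloor}J\Biggr),
\qquad
\mathcal T_N=\sup_{t\in[0,1]}|C_N(t)| .
\]
We set $C_N=0$ if $\widehat v$ or $\sum_bV_b$ vanishes. Let $B$ be a standard Brownian motion and $B^\circ(t)=B(t)-tB(1)$. We write $\wto$ for weak convergence in the Skorohod space $\mathbb D[0,1]$.

\begin{thm}\label{th1}
Under $H_0$, we have $C_N\wto B^\circ$ for every sequence $M=M(N)$. Consequently,
\[
\sup_M\,\sup_{x\in\mathbb R}\,\Bigl|\PP(\mathcal T_N\le x)-\PP\Bigl(\sup_{t\in[0,1]}|B^\circ(t)|\le x\Bigr)\Bigr|\to0 .
\]
\end{thm}

\begin{rmk}
The critical values are the same as in \cite{TKU}, but none of the conditions [A1]--[A3] and [B] of that paper is needed, nor is a known compact set containing $\kappa^*$. Our results are asymptotic. The exponents $1/4$ and $1/10$ were chosen to simplify the proofs, and we do not study the finite sample behavior of the test.
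\end{rmk}

\subsection{The power of the test}

Let $\BV$ be the space of right-continuous functions of bounded variation on $[0,1]$, normed by the sum of the supremum norm and the total variation. For an integrable function $h$, put
\[
h^\circ(t)=\int_0^th(s)\dd s-t\int_0^1h(s)\dd s .
\]
We let the volatility depend on $N$ in the following way.

\begin{description}
\item[{[V]}] $\sigma(t)^2=(\sigma^*)^2(1+\epsilon_Nh_N(t))$, where $\sigma^*>0$ is fixed, $\epsilon_N\ge0$ is bounded, $\{h_N\}$ is bounded in $\BV$, $h_N\to h$ in $L^1(0,1)$, and $\epsilon_N\sup_{t\le2/L}|h_N(t)|\to0$.
\end{description}

The last requirement is automatic if $\epsilon_N\to0$. Every fixed positive $\sigma\in\BV$ satisfies [V] with $\sigma^*=\sigma(0)$ and $\epsilon_N=1$.

\begin{thm}\label{th2}
Assume [V].
\begin{enumerate}
\item[(i)] If $\epsilon_N\sqrt{Nm/2}\to c\in[0,\infty)$, then $C_N\wto B^\circ+ch^\circ$, and hence $\mathcal T_N\dto\sup_t|B^\circ(t)+ch^\circ(t)|$.
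\item[(ii)] If $\epsilon_N\sqrt{Nm}\to\infty$ and $h$ is not almost everywhere constant, then $\mathcal T_N\pto\infty$. In particular, the test is consistent against $H_1$.
\end{enumerate}
\end{thm}

\subsection{Optimality of the test}

Let $\PP_\sigma^N$ be the joint law of $X_0$ and the observations. For $h\in\BV$, we write $\PP_{N,h}$ and $\EE_{N,h}$ for this law and its expectation when
\begin{equation}\label{local}
\sigma(t)^2=(\sigma^*)^2\Bigl(1+\sqrt{\frac2{Nm}}\,h(t)\Bigr).
\end{equation}
In this subsection, a competing test $\phi_N$ is any $[0,1]$-valued measurable function of $X_0$ and the observations. It may depend on the true values of $\theta$, $\alpha$, $\{\gamma_l\}$ and $\sigma^*$.

Following Andrews and Ploberger \cite{AP}, we compare tests by weighted average power. Fix finitely many $h^{(j)}\in\BV$ with $\int_0^1h^{(j)}=0$ and $\|h^{(j)}\|_{L^2}>0$, and weights $\varpi_j>0$ with sum one. The centering only says that $(\sigma^*)^2$ is the time average of $\sigma^2$. For $f\in\mathbb D[0,1]$, let
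\[
\mathcal E(f)=\sum_j\varpi_j\exp\Bigl(-\int_{(0,1]}f\,\dd h^{(j)}-\frac12\|h^{(j)}\|_{L^2}^2\Bigr).
\]
For $\beta\in(0,1)$, let $c_\beta$ be the $(1-\beta)$-quantile of $\mathcal E(B^\circ)$, and put $\phi_N^*=\ind\{\mathcal E(C_N)>c_\beta\}$. This test involves no unknown parameter. We denote the standard normal distribution function by $\Phi$ and set $z_\beta=\Phi^{-1}(1-\beta)$.

\begin{thm}\label{th3}
\begin{enumerate}
\item[(i)] If $\|\sigma^2/(\sigma^*)^2-1\|_\infty\le\varrho\le1/2$, then the total variation distance between $\PP_\sigma^N$ and $\PP_{N,0}$ is at most $\varrho\sqrt{Nm}/2$.
\item[(ii)] Under $\PP_{N,0}$, jointly for finitely many $h\in\BV$,
\[
\log\frac{\dd\PP_{N,h}}{\dd\PP_{N,0}}\dto\int_0^1h\,\dd B-\frac12\|h\|_{L^2}^2 .
\]
\item[(iii)] We have $\EE_{N,0}[\phi_N^*]\to\beta$. Every sequence of tests with $\limsup\EE_{N,0}[\phi_N]\le\beta$ satisfies
\[
\limsup_{N\to\infty}\sum_j\varpi_j\EE_{N,h^{(j)}}[\phi_N]\le\lim_{N\to\infty}\sum_j\varpi_j\EE_{N,h^{(j)}}[\phi_N^*].
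\]
For a single function $h$, the right-hand side equals $\Phi(\|h\|_{L^2}-z_\beta)$.
\end{enumerate}
\end{thm}

Thus no local power is lost by not knowing the operator and the noise spectrum. We also obtain the minimax rate, and it is attained by $\mathcal T_N$ itself. Fix $\overline\sigma>\sigma^*$ and $\tau_*\in(0,1/2]$. Let $\mathcal S(\varrho)$ be the set of all $\sigma$ in $H_1$ whose intervals of constancy have length at least $\tau_*$ and which satisfy $\sigma(0)=\sigma^*$, $\sigma\le\overline\sigma$ and $\|\sigma^2/(\sigma^*)^2-1\|_\infty\ge\varrho$.

\begin{cor}\label{cor}
Let $0<\varrho_N\to0$. If $\varrho_N\sqrt{Nm}\to\infty$, then $\inf_{\sigma\in\mathcal S(\varrho_N)}\PP_\sigma^N(\mathcal T_N>x)\to1$ for every $x$. If $\varrho_N\sqrt{Nm}\to0$, then the minimal power over $\mathcal S(\varrho_N)$ of any test $\phi_N$ is at most $\EE_{N,0}[\phi_N]+o(1)$.
\end{cor}

\begin{rmk}\label{rmk2}
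The proof of Theorem \ref{th3}(i) also applies when $X_0$ and $n$ values of one coordinate process are observed, and it then gives the bound $\varrho\sqrt n/2$. Such data therefore cannot reveal a change of size $o(n^{-1/2})$. By Proposition 5.2 of \cite{TKU}, under $H_0$ and the assumptions of that paper, their statistic differs by $o_p(1)$ from a function of such data. This remains true under \eqref{local}, because Theorem \ref{th3}(ii) implies contiguity. Since $n\le N$ and $m\to\infty$ in their setting, the limiting power of their test against \eqref{local} equals its level.
\end{rmk}

\section{Examples}\label{sec3}

\subsection{The case $d=1$}

Let $\alpha=0$, so that the noise is white in time and space. If $M=N$, then \eqref{balance} requires $n=o(N^{2/3})$. The threshold $n^{-1/2}$ of Remark \ref{rmk2} is then of larger order than $N^{-1/3}$, whereas the detection boundary of $\mathcal T_N$ is $N^{-1}$. If $M$ is fixed, then \eqref{balance} cannot hold with $n\to\infty$, while Theorems \ref{th1}--\ref{th3} still apply.

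A single upward jump at $\tau$ corresponds to $h=c\,(\ind_{[\tau,1]}-1+\tau)$ with $c>0$ in \eqref{local}. In this case
\[
\mathcal T_N\dto\sup_{t\in[0,1]}|B^\circ(t)-c(t\wedge\tau-t\tau)| .
\]
For this $h$, the test $\phi_N^*$ rejects when $-C_N(\tau)>z_\beta\sqrt{\tau(1-\tau)}$. It attains the envelope $\Phi(c\sqrt{\tau(1-\tau)}-z_\beta)$ for all $c>0$ simultaneously.

\subsection{The case $d=2$}

Let $\alpha\in(0,1)$ and $M_1=M_2=\lfloor\sqrt N\rfloor$. Now \eqref{balance} forces $n^{-1/2}$ to be of larger order than $N^{-\alpha/3}$, which deteriorates as the noise becomes rougher. The detection boundary of $\mathcal T_N$ is $N^{-1}$ for every $\alpha>0$. Neither an estimator of $\alpha$ nor a parametric form of $\{\gamma_l\}$ is required.

\section{Proofs}\label{sec4}

By conditioning on $X_0$ and using dominated convergence, we may assume that $X_0$ is deterministic. Dividing $X$ by $\sigma^*$ does not change $C_N$, so we also assume $\sigma^*=1$. We use the following notation.

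\begin{enumerate}
\item Constants may depend on the model, on $X_0$ and on the bounds in [V], but not on $N$ or $M$, and $N$ is assumed large. We write $x\lesssim x'$ if $x\le Cx'$, and $x\preceq x'$ if $x\le CL^Cx'$, for some constant $C$. Note that $L^C=o(N^c)$ for all $C,c>0$.

\item $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Hilbert--Schmidt norm, and $G^*$ is the adjoint of an operator $G$. If $E,E'$ are symmetric and $-E'\le E\le E'$, then $\|E\|_F\le\|E'\|_F$, as one sees by comparing diagonals in an eigenbasis of $E$.

\item $\HH=L^2(\mathbb R;\ell^2(\mathbb N^d))$, and $W(g)=\sum_l\int_0^1g(s)_l\,\dd w_l(s)$ for $g\in\HH$. Bounded functions of time act on $\HH$ by multiplication. Functions on $[0,1]$ are extended to $\mathbb R$ by their endpoint values. $P_t$ is multiplication by $\ind_{(-\infty,t]}$.

\item $\FF_t$ is generated by the noise up to time $t$. We put $\rho_l=\ee^{-\lambda_l/N}$ and $\delta=qp/N$, so that $\delta\le1/L$ and $\delta L\to1$. The training blocks cover $[\delta,2\delta]$, and the test blocks start at time $3\delta$.
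\end{enumerate}

For $k\in\MM$, let $\mathbb I_k=\{l\in\mathbb N^d:l_a\equiv\pm k_a\ (\mathrm{mod}\ 2M_a)\text{ for all }a\}$. These sets are disjoint. The sum $\sum_{j=1}^{M_a-1}\sin(\pi k_aj/M_a)\sin(\pi l_aj/M_a)$ equals $\pm M_a/2$ if $l_a\equiv\pm k_a$ modulo $2M_a$, and is zero otherwise. Hence we have the aliasing formula
\[
Z_{i,k}:=Z_{i,k}(\kappa^*)=c_N\sum_{l\in\mathbb I_k}\varsigma_l\bigl(x_l(t_i)-x_l(t_{i-1})\bigr)
\]
with signs $\varsigma_l\in\{-1,1\}$ and a number $c_N>0$ that does not depend on $i$ or $k$. Put
\[
u_l=c_N^2\gamma_l^{-\alpha}\frac{1-\rho_l}{\lambda_l},\qquad v_k=\sum_{l\in\mathbb I_k}u_l .
\]
Multiplying all $Z_{i,k}(\kappa)$ by a common positive number changes neither $\widehat\kappa$ nor $C_N$. We use this freedom to normalize $c_N$ so that
\begin{equation}\label{norm}
\min_{k\in\MM}v_k=1 .
\end{equation}
Define $g_{i,k}\in\HH$ by
\[
g_{i,k}(s)_l=\ind_{\{l\in\mathbb I_k\}}\,c_N\varsigma_l\gamma_l^{-\alpha/2}\bigl(\ee^{-\lambda_l(t_i-s)}\ind_{\{s\le t_i\}}-\ee^{-\lambda_l(t_{i-1}-s)}\ind_{\{s\le t_{i-1}\}}\bigr).
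\]
These functions are orthogonal for different $k$, and for fixed $k$ they are translates of each other. Let $\Sigma_k$ be the Gram matrix of $g_{1,k},\ldots,g_{p,k}$. By \eqref{mild}, for $0\le s<t_{i-1}$,
\begin{equation}\label{rep}
Z_{i,k}=W\bigl(\sigma(I-P_s)g_{i,k}\bigr)+\mu_{i,k}^s,
\qquad
\mu_{i,k}^s=-c_N\sum_{l\in\mathbb I_k}\varsigma_l(1-\rho_l)\ee^{-\lambda_l(t_{i-1}-s)}x_l(s).
\end{equation}
The first term is independent of $\FF_s$, and the second is $\FF_s$-measurable.

Let $Z_i=(Z_{i,k})_{k\in\MM}$, and let $I_\KK$ be the matrix that restricts a vector from $\MM$ to $\KK$. Then
\begin{equation}\label{Omega}
(Z_{i,k}(\kappa))_{k\in\KK}=(I_\KK+\Omega(\kappa))Z_i,
\qquad
\Omega(\kappa)=I_\KK\Bigl(S\diag\bigl(\ee^{(\kappa-\kappa^*)\cdot(y_j-1_d/2)/2}\bigr)S-I\Bigr).
\end{equation}
We measure the leakage caused by using $\kappa$ in place of $\kappa^*$ by
\[
\eta(\kappa)=\biggl(\sum_{k\in\KK}\sum_{k'\in\MM}\Omega_{kk'}(\kappa)^2v_{k'}\biggr)^{1/2}.
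\]

\subsection{Proofs of Theorems \ref{th1} and \ref{th2}}

Let $\xi\in\mathbb R^\nu$ consist of the vectors $\widehat A_k^{1/2}\bs Z_{3q+b,k}(\widehat\kappa)$ for $1\le b\le J$ and $k\in\KK$. Let $\Pi_t$ be the coordinate projection of $\mathbb R^\nu$ onto the blocks $b\le Jt$. Then
\[
\Psi(t):=\sum_{b\le Jt}V_b=|\Pi_t\xi|^2 .
\]
By \eqref{Omega}, we have $\xi=\Lambda\,(v_k^{-1/2}Z_{i,k})_{i,k}$, where $i$ runs through the test blocks, $k\in\MM$, and
\[
\Lambda=\Lambda_1+\Lambda_2,\qquad
\Lambda_1=\bs A^{1/2}I_\KK\diag(v_k^{1/2}),\qquad
\Lambda_2=\bs A^{1/2}\Omega(\widehat\kappa)\diag(v_k^{1/2}).
\]
Here $\bs A=\bigoplus_{b,k}\widehat A_k$, and the other factors act on the index $k$ for each $i$. The matrix $\Lambda$ is $\FF_{2\delta}$-measurable. It acts separately on each test block, in the same way on all of them.

Let $G_0$ be the operator into $\HH$ whose columns are the $v_k^{-1/2}g_{i,k}$, for the same indices $(i,k)$. Set
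\[
G=G_0\Lambda^\TT:\mathbb R^\nu\to\HH,\qquad \mu=\Lambda\,(v_k^{-1/2}\mu_{i,k}^{2\delta})_{i,k}.
\]
By \eqref{rep}, the conditional law of $\xi$ given $\FF_{2\delta}$ is
\begin{equation}\label{cond}
\mathrm N(\mu,\Gamma),\qquad \Gamma=G^*(1+\epsilon_Nh_N)(I-P_{2\delta})G .
\end{equation}
By translation invariance, $G^*G$ is \emph{block Toeplitz}: its $(b,b')$ block depends only on $b-b'$. This holds whatever the values of the estimators, and it is what centers the CUSUM process. The theorems will follow from two propositions.

\begin{prop}\label{prop1}
Under [V],
\begin{gather}
\|G\|^2+\|P_{2\delta}G\|_F^2+|\mu|^2=o_p(\nu^{1/3}),\label{G1}\\
\|G^*G-I\|_F=o_p(\sqrt\nu),\label{G2}\\
\sup_{t\in[0,1]}\|P_tG-G\Pi_t\|_F=o_p(\sqrt\nu).\label{G3}
\end{gather}
\end{prop}

\begin{prop}\label{prop2}
Under [V], uniformly in $t\in[0,1]$,
\[
\Psi(t)=\frac{\lfloor Jt\rfloor}J\|G\|_F^2+\epsilon_N\nu\Bigl(\int_0^th(s)\dd s+o_p(1)\Bigr)+\sqrt{2\nu}\,\bigl(U_N(t)+o_p(1)\bigr),
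\]
where $\sup_t|U_N(t)|=O_p(1)$. If $\epsilon_N\to0$, then $U_N\wto B$.
\end{prop}

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
By Propositions \ref{propA1} and \ref{propA2} below, we may work on the event on which $N\eta(\widehat\kappa)^2\le(Nm)^{1/4}$ and $\|\bs A\|\le1/\widehat r\le10N^{1/10}$. Together with Lemma \ref{lem1} below, this gives
\begin{equation}\label{Lam}
\|\Lambda_1\|^2\preceq N^{1/10},\qquad
\|\Lambda_2\|^2\le\frac{\eta(\widehat\kappa)^2}{\widehat r}\lesssim(Nm)^{1/4},\qquad
\|\Lambda_2\|_F^2\le\frac{N\eta(\widehat\kappa)^2}{\widehat r}\lesssim(Nm)^{7/20}.
\end{equation}
In particular, $\|\Lambda\|^2\lesssim(Nm)^{1/4}$.

\textbf{Step 1: proof of \eqref{G1}.}
Lemma \ref{lem2} gives $\|G_0\|^2\le2$, so $\|G\|^2\le2\|\Lambda\|^2$. Lemma \ref{lem3} with $s=2\delta$ gives $\|P_{2\delta}G\|_F^2\preceq\|\Lambda\|^2$ and $|\mu|^2\preceq\|\Lambda\|^2\|X_{2\delta}\|_D^2$. Since $\EE[\|X_{2\delta}\|_D^2]\lesssim1$ by \eqref{mild}, the claim follows from \eqref{nu}.

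\textbf{Step 2: proof of \eqref{G2}.}
Put $G_1=G_0\Lambda_1^\TT$ and $G_2=G_0\Lambda_2^\TT$. By \eqref{Lam},
\[
\|G^*G-G_1^*G_1\|_F\le(\|G\|+\|G_1\|)\|G_2\|_F\lesssim(Nm)^{1/8+7/40}=o(\sqrt\nu).
\]
Write the Gram matrix of the $g_{i,k}$, for $i$ in the test blocks and $k\in\KK$, as $\bigoplus_{b,k}\Sigma_k+E$. Thus $E$ contains the inner products between different time blocks. At most $Jj$ pairs $(i,i+j)$ have their two members in different blocks. Lemmas \ref{lem1} and \ref{lem2} therefore give
\[
\|E\|_F^2\le\frac J2\sum_{k\in\KK}v_k^2\preceq Jm .
\]
It follows that $\|\bs A^{1/2}E\bs A^{1/2}\|_F^2\preceq N^{1/5}Jm$. Since $p=\lfloor N^{1/4}\rfloor$, this squared norm is $o(\nu)$. The remaining part of $G_1^*G_1-I$ has squared norm
\[
J\sum_{k\in\KK}\|\widehat A_k^{1/2}\Sigma_k\widehat A_k^{1/2}-I_p\|_F^2,
\]
which is $o_p(\nu)$ by Proposition \ref{propA2}.

\textbf{Step 3: proof of \eqref{G3}.}
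The $b$-th test block covers the time interval $[3\delta+(b-1)p/N,\,3\delta+bp/N]$. Both endpoints are within $4\delta$ of $b/J$. We split the columns of $P_tG-G\Pi_t$ into three groups according to their block.

If $b/J<t-5\delta$, the block ends before $t$ and its columns vanish. If $b/J>t+5\delta$, the block starts after $t+\delta$ and its columns are those of $P_tG$. By Lemma \ref{lem3} with $s=t$, the squared norms of all such columns have sum $\preceq\|\Lambda\|^2$, and so this sum is $o(\nu)$.

There remain at most $10\delta J+1=o(J)$ blocks. Let $\Pi$ be the projection onto them. Each of their columns has norm at most that of the corresponding column of $G$. Their contribution is thus at most
\[
\tr(\Pi G^*G)\le\tr\Pi+\sqrt\nu\,\|G^*G-I\|_F=o_p(\nu).
\]
All these bounds are uniform in $t$.
\end{proof}

For $f\in\BV$, let $\Pi^f$ multiply the $b$-th block of $\mathbb R^\nu$ by the left limit $f(b/J-)$. We have
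\[
fG=f(1)P_1G-\int_{(0,1]}P_tG\,\dd f(t),\qquad
\Pi^f=f(1)\Pi_1-\int_{(0,1]}\Pi_t\,\dd f(t),
\]
and therefore
\begin{equation}\label{G4}
\|fG-G\Pi^f\|_F\le\|f\|_\BV\sup_{t\in[0,1]}\|P_tG-G\Pi_t\|_F .
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
With probability tending to one, \eqref{G1}--\eqref{G3} hold with a deterministic null sequence in place of $o_p(1)$. We condition on $\FF_{2\delta}$. By \eqref{cond}, it then suffices to treat deterministic sequences $(G,\mu)$ such that $G^*G$ is block Toeplitz and \eqref{G1}--\eqref{G3} hold with $o$ in place of $o_p$. Let $\xi^0=\xi-\mu$ and
\[
U_N(t)=\frac{|\Pi_t\xi^0|^2-\tr(\Pi_t\Gamma)}{\sqrt{2\nu}} .
\]
Then
\[
\Psi(t)=\tr(\Pi_t\Gamma)+\sqrt{2\nu}\,U_N(t)+2\mu^\TT\Pi_t\xi^0+|\Pi_t\mu|^2 .
\]

\textbf{Step 1: the terms containing $\mu$.}
As $t$ varies, $\mu^\TT\Pi_t\xi^0$ runs through at most $J+1$ centered Gaussian variables. Their variances are at most $\|\Gamma\||\mu|^2=o(\nu^{2/3})$. Hence the last two terms are $O_p(\nu^{1/3}\sqrt{\log\nu})=o_p(\sqrt\nu)$, uniformly in $t$.

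\textbf{Step 2: the trace.}
By \eqref{cond}, \eqref{G1} and the block Toeplitz property,
\[
\tr(\Pi_t\Gamma)=\frac{\lfloor Jt\rfloor}J\|G\|_F^2+\epsilon_N\tr(\Pi_tG^*h_NG)+o(\sqrt\nu).
\]
From \eqref{G2} we get $\|G\|_F^2=\nu(1+o(1))$. Using first \eqref{G4} and \eqref{G3}, and then \eqref{G2}, we obtain uniformly in $t$
\[
\tr(\Pi_tG^*h_NG)=\tr(\Pi_tG^*G\Pi^{h_N})+o(\nu)=\tr(\Pi_t\Pi^{h_N})+o(\nu)=\nu\int_0^th(s)\dd s+o(\nu).
\]
The last equality holds because the Riemann sum of $h_N$ has error $O(1/J)$ and $h_N\to h$ in $L^1$.

\textbf{Step 3: tightness.}
Let $0\le b<b'\le J$, $w=b'-b$ and $\Pi=\Pi_{b'/J}-\Pi_{b/J}$. Along its diagonal, the block Toeplitz matrix $G^*G$ contains $\lfloor J/w\rfloor\ge J/(2w)$ disjoint copies of the submatrix selected by $\Pi$. Since $0\le\Gamma\le CG^*G$, we have
\[
\EE\bigl[(U_N(b'/J)-U_N(b/J))^2\bigr]=\frac{\|\Pi\Gamma\Pi\|_F^2}\nu
\lesssim\frac{\|\Pi G^*G\Pi\|_F^2}\nu\le\frac{2w}J\frac{\|G^*G\|_F^2}\nu\lesssim\frac wJ .
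\]
The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. The fourth moment of this increment is therefore $\lesssim(w/J)^2$. By Kolmogorov's criterion, the polygonal interpolations of $U_N$ at the points $b/J$ are tight in $C[0,1]$. Their uniform distance from $U_N$ is bounded by their modulus of continuity at $1/J$, so it tends to zero in probability. In particular, $\sup_t|U_N(t)|=O_p(1)$.

\textbf{Step 4: finite dimensional distributions.}
Suppose that $\epsilon_N\to0$. Then
\[
\|\Gamma-I\|_F\le\|G^*G-I\|_F+\epsilon_N\|h_N\|_\infty\|G^*G\|_F+C\|P_{2\delta}G\|_F^2=o(\sqrt\nu).
\]
We may write $\xi^0=\Gamma^{1/2}\zeta$ with $\zeta\sim\mathrm N(0,I_\nu)$. Let $E=\Gamma^{1/2}-I$. For $x\ge0$, both $|\sqrt x-1|$ and $(\sqrt x-1)^2$ are at most $|x-1|$. Hence
\[
\|\Gamma^{1/2}\Pi_t\Gamma^{1/2}-\Pi_t\|_F\le2\|E\|_F+\|E^2\|_F\le3\|\Gamma-I\|_F=o(\sqrt\nu).
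\]
Thus $U_N(t)-(|\Pi_t\zeta|^2-\tr\Pi_t)/\sqrt{2\nu}\to0$ in $L^2$ for each $t$. The central limit theorem for the independent variables $\zeta_j^2$ shows that the finite dimensional distributions of $U_N$ converge to those of $B$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{th1} and \ref{th2}]
The first term in the expansion of Proposition \ref{prop2} cancels exactly in $\Psi(t)-J^{-1}\lfloor Jt\rfloor\Psi(1)$. Hence, uniformly in $t$,
\[
C_N(t)=\frac\nu{\Psi(1)}\Bigl\{U_N(t)-tU_N(1)+\epsilon_N\sqrt{\nu/2}\,\bigl(h^\circ(t)+o_p(1)\bigr)+o_p(1)\Bigr\}.
\]
Moreover, $\Psi(1)/\nu=1+\epsilon_N\int_0^1h+o_p(1)$. In case (i) of Theorem \ref{th2} we have $\epsilon_N\to0$, and the assertion follows from \eqref{nu}. In case (ii) we have $\sup_t|h^\circ(t)|>0$ and $\Psi(1)/\nu=O_p(1)$, so $\mathcal T_N\pto\infty$.

The first assertion of Theorem \ref{th1} is the case $\epsilon_N=0$. Since the Kolmogorov distribution is continuous, the distribution functions of $\mathcal T_N$ converge uniformly in $x$. Uniformity in $M$ follows by choosing $M(N)$ to attain the supremum over $M$ up to $1/N$.
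\end{proof}

\subsection{Proofs of Theorem \ref{th3} and Corollary \ref{cor}}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
The contribution of $X_0$ to \eqref{mild} does not involve $\sigma$. For (i) and (ii) we may subtract it and assume that $X_0=0$. The observations are then an invertible linear function of the variables $Z_{i,k}=W(\sigma(I-P_0)g_{i,k})$, $1\le i\le N$, $k\in\MM$.

The $Nm$ functions $(I-P_0)g_{i,k}$ are linearly independent. Indeed, they are orthogonal for different $k$, and $g_{i,k}$ vanishes after $t_i$ but not on $(t_{i-1},t_i)$. Let $\mathcal V$ be their span, and let $O$ be any linear isometry from $\mathbb R^{Nm}$ onto $\mathcal V$. After a linear bijection that does not depend on $\sigma$, the observations become
\begin{equation}\label{exp}
\zeta\sim\mathrm N\bigl(0,\;I+O^*(\sigma^2-1)O\bigr).
\end{equation}

(i) The eigenvalues $\chi_j$ of $O^*(\sigma^2-1)O$ lie in $[-\varrho,\varrho]$. The Kullback--Leibler divergence of \eqref{exp} from $\mathrm N(0,I)$ is $\frac12\sum_j(\chi_j-\log(1+\chi_j))\le Nm\varrho^2/2$. Pinsker's inequality gives the claim.

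(ii) By Proposition \ref{prop1} under $H_0$, there is a deterministic sequence of operators $G$, with columns in the span of the $g_{i,k}$, for which the bounds on $G$ in \eqref{G1}--\eqref{G3} hold with $o$ in place of $o_p$. The operator $G_+=(I-P_0)G$ maps into $\mathcal V$, and $\nu\le\dim\mathcal V$. It therefore has a polar decomposition $G_+=O_1(G_+^*G_+)^{1/2}$ with an isometry $O_1:\mathbb R^\nu\to\mathcal V$. By \eqref{G1} and \eqref{G2},
\[
\|O_1-G\|_F\le\|G_+^*G_+-I\|_F+\|P_0G\|_F\le\|G^*G-I\|_F+\|P_0G\|_F^2+\|P_0G\|_F=o(\sqrt\nu).
\]
With \eqref{G4} and \eqref{G3}, this gives $\|hO_1-O_1\Pi^h\|_F=o(\sqrt\nu)$ for each $h\in\BV$. Hence $\|O_1^*hO_1-\Pi^h\|_F=o(\sqrt\nu)$.

Choose $O$ so that its first $\nu$ columns are those of $O_1$, and put $K_h=O^*hO$. Since $\|K_h\|\le\|h\|_\infty$, the last $Nm-\nu$ rows and columns of $K_h$ contribute at most $2(Nm-\nu)\|h\|_\infty^2=o(\nu)$ to its squared Hilbert--Schmidt norm. Therefore
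\begin{equation}\label{Kh}
\|K_h-\Pi^h\oplus0\|_F=o(\sqrt\nu).
\end{equation}
Let $\epsilon=\sqrt{2/(Nm)}$. For $|x|\le1/2$,
\[
-\frac12\log(1+x)+\frac{z^2x}{2(1+x)}=\frac x2(z^2-1)-\frac{x^2}4-\frac{x^2}2(z^2-1)+\mathrm{rem},
\qquad|\mathrm{rem}|\lesssim|x|^3(1+z^2).
\]
We sum this identity over the eigenvalues $x$ of $\epsilon K_h$, with $z$ the corresponding coordinate of $\zeta$. Under $\PP_{N,0}$, the sums of the last two terms are $O_p(\epsilon)$. Thus
\[
\log\frac{\dd\PP_{N,h}}{\dd\PP_{N,0}}=\frac\epsilon2(\zeta^\TT K_h\zeta-\tr K_h)-\frac{\epsilon^2}4\|K_h\|_F^2+o_p(1).
\]
By \eqref{Kh}, we may replace $K_h$ by the diagonal matrix $\Pi^h\oplus0$. This matrix is linear in $h$, has bounded entries, and satisfies $\|\Pi^h\|_F^2/(Nm)\to\|h\|_{L^2}^2$. Lyapunov's theorem and the Cram\'er--Wold device give (ii).

(iii) Since $\int_0^1h^{(j)}=0$, integration by parts gives $-\int B^\circ\dd h^{(j)}=\int h^{(j)}\dd B$. Therefore $\mathcal E_\infty:=\mathcal E(B^\circ)$ has mean one. It is a nonconstant real analytic function of a standard Gaussian vector, so its law has no atoms. Theorems \ref{th1} and \ref{th2}(i) and the Cameron--Martin formula now yield $\EE_{N,0}[\phi_N^*]\to\beta$ and
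\[
\sum_j\varpi_j\EE_{N,h^{(j)}}[\phi_N^*]\to\EE\bigl[\mathcal E_\infty\ind_{\{\mathcal E_\infty>c_\beta\}}\bigr]
=c_\beta\beta+1-\EE[\mathcal E_\infty\wedge c_\beta].
\]
On the other hand, $\mathcal E_N=\sum_j\varpi_j\,\dd\PP_{N,h^{(j)}}/\dd\PP_{N,0}$ has mean one under $\PP_{N,0}$, and it converges in law to $\mathcal E_\infty$ by (ii). The weighted average power of any test satisfies
\[
\EE_{N,0}[\phi_N\mathcal E_N]\le c_\beta\EE_{N,0}[\phi_N]+\EE_{N,0}[(\mathcal E_N-c_\beta)^+]
=c_\beta\EE_{N,0}[\phi_N]+1-\EE_{N,0}[\mathcal E_N\wedge c_\beta].
\]
Letting $N\to\infty$ proves the inequality. For a single $h$, the test $\phi_N^*$ rejects when $-\int C_N\,\dd h>z_\beta\|h\|_{L^2}$. Under $\PP_{N,h}$ the left-hand side converges in law to $\mathrm N(\|h\|_{L^2}^2,\|h\|_{L^2}^2)$, which gives the stated power.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Take any $\sigma_N\in\mathcal S(\varrho_N)$, and put $\epsilon_N=\|\sigma_N^2-1\|_\infty$ and $h_N=(\sigma_N^2-1)/\epsilon_N$. Each $h_N$ has at most $1/\tau_*$ steps. Every subsequence thus has a further subsequence along which the jump times and the values converge. The limit $h$ vanishes on $[0,\tau_*)$ and has modulus one on an interval of length $\tau_*$. So [V] holds along this subsequence with a nonconstant $h$, and Theorem \ref{th2}(ii) gives the first assertion. For the second, apply Theorem \ref{th3}(i) to $\sigma^2=1+\varrho_N\ind_{[1/2,1]}$.
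\end{proof}

\subsection{Auxiliary results}

\begin{lem}\label{lem1}
We have $1\le v_k\lesssim m^{2+2\alpha}$ for $k\in\MM$, and $v_k\preceq1$ for $k\in\KK$.
\end{lem}

\begin{proof}
The map $z\mapsto l(k,z)=(|k_a+2M_az_a|)_{a=1}^d$ is a bijection from $\mathbb Z^d$ onto $\mathbb I_k$, and $|l(k,z)|\ge|k|$. Hence, for $k,k'\in\MM$,
\[
|l(k',z)|\le|l(k,z)|+\sqrt d\,\overline M\le\frac{2\sqrt d\,\overline M}{|k|}\,|l(k,z)| .
\]
Both $\lambda_l$ and $\gamma_l$ are comparable to $|l|^2$, so $u_l$ is comparable to $c_N^2|l|^{-2\alpha}\min\{N^{-1},|l|^{-2}\}$. It follows that $u_{l(k,z)}\lesssim(\overline M/|k|)^{2+2\alpha}u_{l(k',z)}$. We sum over $z$ and, by \eqref{norm}, choose $k'$ with $v_{k'}=1$. This gives $v_k\lesssim(\overline M/|k|)^{2+2\alpha}$. Finally, $\overline M/|k|\le2m$ on $\MM$ and $\overline M/|k|\le L$ on $\KK$.
\end{proof}

\begin{lem}\label{lem2}
Let $k\in\MM$ and $\psi_k(j)=\langle g_{i,k},g_{i+j,k}\rangle_\HH$.
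\begin{enumerate}
\item[(1)] $\psi_k(0)=v_k$, and the Gram matrix of $g_{1,k},\ldots,g_{N,k}$ is at most $2v_kI$.
\item[(2)] $\sum_{j\ge1}j\psi_k(j)^2\le v_k^2/4$.
\item[(3)] The $j$-th smallest eigenvalue of $\Sigma_k$ is at least $j^2/(p+1)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The sequence $\psi_k$ is the autocovariance of the increments of a stationary sequence with autocovariance $c_N^2\sum_{l\in\mathbb I_k}\gamma_l^{-\alpha}\rho_l^{|j|}/(2\lambda_l)$. Thus $\psi_k(0)=v_k$ and
\[
\psi_k(j)=-\frac12\sum_{l\in\mathbb I_k}u_l(1-\rho_l)\rho_l^{j-1},\qquad j\ge1 .
\]
In particular, $\sum_{j\ge1}|\psi_k(j)|=v_k/2$, and (1) follows by bounding row sums. Since $|\psi_k(j)|$ decreases in $j\ge1$, we also have $j|\psi_k(j)|\le v_k/2$, which gives (2). Next, using $|1-\rho_l\ee^{\mathrm ix}|\le1+\rho_l\le2$,
\[
\sum_{j\in\mathbb Z}\psi_k(j)\ee^{\mathrm ijx}=\sum_{l\in\mathbb I_k}u_l\,\frac{1+\rho_l}2\,\frac{|1-\ee^{\mathrm ix}|^2}{|1-\rho_l\ee^{\mathrm ix}|^2}\ge\frac{v_k}4|1-\ee^{\mathrm ix}|^2 .
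\]
As $v_k\ge1$, the matrix $\Sigma_k$ dominates the tridiagonal Toeplitz matrix with entries $-1/4$, $1/2$, $-1/4$. The eigenvalues of the latter are $\sin^2(\pi j/(2p+2))\ge j^2/(p+1)^2$ for $1\le j\le p$. This proves (3).
\end{proof}

\begin{lem}\label{lem3}
For $s\in[0,1]$ and $k\in\MM$, we have $\sum_{i:t_{i-1}\ge s}\|P_sg_{i,k}\|_\HH^2\le v_k/2$. Moreover, uniformly in $s\in[0,1]$,
\[
\sum_{k\in\MM}\sum_{i:t_{i-1}\ge s+\delta}\frac{\|P_sg_{i,k}\|_\HH^2}{v_k}\preceq1,
\qquad
\sum_{k\in\MM}\sum_{i:t_{i-1}\ge s+\delta}\frac{(\mu_{i,k}^s)^2}{v_k}\preceq\|X_s\|_D^2 .
\]
\end{lem}

\begin{proof}
Direct integration and the Cauchy--Schwarz inequality give, respectively,
\begin{align*}
\|P_sg_{i,k}\|_\HH^2&=\frac12\sum_{l\in\mathbb I_k}u_l(1-\rho_l)\ee^{-2\lambda_l(t_{i-1}-s)},\\
\frac{(\mu_{i,k}^s)^2}{v_k}&\le\sum_{l\in\mathbb I_k}\lambda_l\gamma_l^\alpha x_l(s)^2(1-\rho_l)\ee^{-2\lambda_l(t_{i-1}-s)}.
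\end{align*}
For $x\ge0$, summing a geometric series shows that
\[
(1-\rho_l)\sum_{i:t_{i-1}\ge s+x}\ee^{-2\lambda_l(t_{i-1}-s)}\le\ee^{-2\lambda_lx}.
\]
The case $x=0$ gives the first claim. Now take $x=\delta$. The sets $\mathbb I_k$ are disjoint and $u_l\le v_k$ on $\mathbb I_k$. The two double sums are therefore bounded by
\[
\sum_l\ee^{-2\lambda_l\delta}\lesssim\delta^{-d/2}
\qquad\text{and}\qquad
\|X_s\|_D^2\sup_l\lambda_l\gamma_l^\alpha\ee^{-2\lambda_l\delta}\lesssim\delta^{-1-\alpha}\|X_s\|_D^2 .
\]
Since $1/\delta\lesssim L$, the lemma follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AP} D. W. K. Andrews and W. Ploberger (1994). Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica} 62, 1383--1414.
\bibitem{BJV} M. Bibinger, M. Jirak and M. Vetter (2017). Nonparametric change-point analysis of volatility. \emph{Ann. Statist.} 45, 1542--1578.
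\bibitem{BT} M. Bibinger and M. Trabs (2020). Volatility estimation for stochastic PDEs using high-frequency observations. \emph{Stochastic Process. Appl.} 130, 3005--3052.
\bibitem{Bickel} P. J. Bickel (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\bibitem{Bossert} P. Bossert (2023). Parameter estimation for second-order SPDEs in multiple space dimensions. arXiv:2310.17828.
\bibitem{BR} J. Brutsche and L. Riepl (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.
\bibitem{Chong} C. Chong (2020). High-frequency analysis of parabolic stochastic PDEs. \emph{Ann. Statist.} 48, 1143--1167.
\bibitem{Hild} F. Hildebrandt (2020). On generating fully discrete samples of the stochastic heat equation on an interval. arXiv:2001.03403.
\bibitem{HT} F. Hildebrandt and M. Trabs (2021). Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.} 15, 2716--2776.
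\bibitem{IY} S. M. Iacus and N. Yoshida (2012). Estimation for the change point of volatility in a stochastic differential equation. \emph{Stochastic Process. Appl.} 122, 1068--1092.
\bibitem{IT} C. Incl\'an and G. C. Tiao (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. \emph{J. Amer. Statist. Assoc.} 89, 913--923.
\bibitem{Janson} S. Janson (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{Page} E. S. Page (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.
\bibitem{RST} M. Rei{\ss}, C. Strauch and L. Trottner (2023). Change point estimation for a stochastic heat equation. arXiv:2307.10960.
\bibitem{SL} J. Song and S. Lee (2009). Test for parameter change in discretely observed diffusion processes. \emph{Stat. Inference Stoch. Process.} 12, 165--183.
\bibitem{TT} A. Tiepner and L. Trottner (2024). Multivariate change estimation for a stochastic heat equation from local measurements. arXiv:2409.15059.
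\bibitem{TKU} Y. Tonaki, Y. Kaino and M. Uchida (2025). Volatility change point detection for linear parabolic SPDEs. arXiv:2512.01277.
\end{thebibliography}

\appendix

\section{Appendix: Estimation from the training blocks}\label{secA}

We keep the conventions of Section \ref{sec4}. Let $n_0=qp$, let $\mathcal I=\{n_0+1,\ldots,2n_0\}$ be the set of training indices, and put
\[
R(\kappa)=\sum_{i\in\mathcal I}|\Omega(\kappa)Z_i|^2 .
\]
We do not bound $\widehat\kappa-\kappa^*$, which need not be small if some $M_a$ equals $2$. We bound the leakage instead.

\begin{prop}\label{propA1}
Under [V], with probability tending to one,
\[
N\eta(\widehat\kappa)^2\le(Nm)^{1/4}\qquad\text{and}\qquad R(\widehat\kappa)\le(Nm)^{1/4}.
\]
\end{prop}

\begin{prop}\label{propA2}
Under [V], we have $1/10\le\widehat v\preceq1$ with probability tending to one, and
\[
\sum_{k\in\KK}\|\widehat A_k^{1/2}\Sigma_k\widehat A_k^{1/2}-I_p\|_F^2=o_p(mp).
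\]
\end{prop}

\subsection{Proofs}

By [V], $\iota_N:=\sup_{t\le2\delta}|\sigma(t)^2-1|\to0$. By \eqref{rep} with $s=0$, we can write $(Z_{i,k})_{i\in\mathcal I}=z_k+\mu_k$. Here the $\mu_k$ are deterministic, and the $z_k$, $k\in\MM$, are independent centered Gaussian vectors. Let $\Gamma_k$ be the covariance matrix of $z_k$. Lemmas \ref{lem2}(1) and \ref{lem3} give
\begin{equation}\label{train}
\Gamma_k\le3v_kI,\qquad
\tr\Gamma_k\ge(1-\iota_N)\Bigl(n_0-\frac12\Bigr)v_k\ge\frac{n_0v_k}2,\qquad
\sum_{k\in\MM}\frac{|\mu_k|^2}{v_k}\preceq1 .
\end{equation}
By Lemma \ref{lem1}, we also have $\sum_{k\in\KK}|\mu_k|^2\preceq1$.

\begin{proof}[\bf Proof of Proposition \ref{propA1}]
\textbf{Step 1: a basic inequality.}
The reflection $j\mapsto M-j$ preserves $S_{kj}^2$ and changes the sign of $y_j-1_d/2$. Since $\sum_jS_{kj}^2=1$, it follows that
\[
\Omega_{kk}(\kappa)=\sum_{j\in\MM}S_{kj}^2\cosh\bigl((\kappa-\kappa^*)\cdot(y_j-1_d/2)/2\bigr)-1\ge0
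\]
for all $k\in\KK$ and $\kappa\in\mathbb R^d$. Expanding the square in $F$ by \eqref{Omega} and dropping the diagonal terms, we get $F(\kappa)-F(\kappa^*)\ge R(\kappa)+2Y(\kappa)$, where
\[
Y(\kappa)=\sum_{k\in\KK}\sum_{k'\in\MM\setminus\{k\}}\Omega_{kk'}(\kappa)\,(z_k+\mu_k)^\TT(z_{k'}+\mu_{k'}).
\]
For large $N$ we have $\kappa^*\in\Xi_N$, and hence
\begin{equation}\label{basic}
R(\widehat\kappa)+2Y(\widehat\kappa)\le0 .
\end{equation}

In Steps 2 and 3 we fix $\kappa$, omit it from the notation, and put $\omega=(Nm)^{1/20}$. The constants do not depend on $\kappa$. We may assume $\eta>0$, since otherwise $R=Y=0$ and the conclusions of both steps are trivial.

\textbf{Step 2: an upper bound for $|Y|$.}
The variables $z_k^\TT z_{k'}$ for distinct unordered pairs $\{k,k'\}$, $k\ne k'$, are orthogonal in $L^2$. Their second moments are $\tr(\Gamma_k\Gamma_{k'})\le9n_0v_kv_{k'}$. Hence the part of $Y$ that is quadratic in the $z_k$ has second moment at most $18n_0\eta^2\max_{k\in\KK}v_k$. By \eqref{train} and the Cauchy--Schwarz inequality, the two linear parts have variances at most
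\[
3\eta^2\max_{k\in\KK}v_k\sum_{k'\in\MM}\frac{|\mu_{k'}|^2}{v_{k'}}
\qquad\text{and}\qquad
3\eta^2\sum_{k\in\KK}|\mu_k|^2 .
\]
The square of the constant part is at most $\eta^2\sum_{k\in\KK}|\mu_k|^2\sum_{k'\in\MM}|\mu_{k'}|^2/v_{k'}$. Altogether, $\EE[Y^2]\preceq N\eta^2$.

Every polynomial $Y$ of degree at most two in jointly Gaussian variables satisfies $\PP(|Y|>x\,\EE[Y^2]^{1/2})\le\ee^{-cx}$ for $x\ge2$, with a universal constant $c>0$ \cite[Theorem 6.7]{Janson}. Therefore, outside an event of probability at most $\ee^{-c\omega}$,
\begin{equation}\label{Yb}
|Y|\preceq\omega\sqrt N\eta .
\end{equation}

\textbf{Step 3: a lower bound for $R$.}
The variable $R$ is the squared norm of a Gaussian vector with covariance matrix $\sum_{k'\in\MM}(\Omega_{\cdot k'}\Omega_{\cdot k'}^\TT)\otimes\Gamma_{k'}$. By \eqref{train}, the eigenvalues $\chi_j$ of this matrix are at most $3\eta^2$, and their sum is at least $n_0\eta^2/2$. Whatever the mean of the vector, we have for $s>0$
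\[
\EE[\ee^{-sR}]\le\prod_j(1+2s\chi_j)^{-1/2}\le(1+6s\eta^2)^{-n_0/12},
\]
where the second inequality uses the concavity of the logarithm. Take $s=\omega/\eta^2$ and apply Markov's inequality. Outside an event of probability at most $\ee^{n_0}(1+6\omega)^{-n_0/12}\le\omega^{-n_0/24}$, we obtain
\begin{equation}\label{Rb}
R\ge n_0\eta^2/\omega .
\end{equation}

\textbf{Step 4: passage to $\widehat\kappa$.}
By \eqref{train} and Lemma \ref{lem1}, $\EE[\sum_{i\in\mathcal I}|Z_i|^2]\lesssim(Nm)^{3+2\alpha}$. Hence $\sum_{i\in\mathcal I}|Z_i|^2\le(Nm)^{4+2\alpha}$ with probability tending to one. On $\Xi_N$, the operator norm of $\Omega(\kappa)$ and its Lipschitz constant in that norm are $\lesssim N^{d/2}$. The same holds after deleting the diagonal of $\Omega(\kappa)$, since this at most doubles an operator norm. Thus there is a constant $C_1$ such that, on the above event, $R$, $Y$ and $\eta$ are Lipschitz on $\Xi_N$ with constant $(Nm)^{C_1}$.

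Take a deterministic $(Nm)^{-C_1-1}$-net of $\Xi_N$ whose cardinality is at most a fixed power of $Nm$. The exceptional probabilities in Steps 2 and 3 decay faster than every power of $Nm$. So, with probability tending to one, \eqref{Yb} and \eqref{Rb} hold at all points of the net.

Let $\kappa$ be a point of the net nearest to $\widehat\kappa$. The values of $R$, $Y$ and $\eta$ at $\kappa$ and at $\widehat\kappa$ differ by at most $1/N$. By \eqref{basic}--\eqref{Rb},
\[
\frac{n_0\eta(\kappa)^2}\omega\le R(\kappa)\le2|Y(\kappa)|+1\preceq\omega\sqrt N\eta(\kappa)+1 .
\]
Since $N\preceq n_0$, the number $x=\sqrt N\eta(\kappa)$ satisfies $x^2\preceq\omega^2x+\omega$. Therefore $x\preceq\omega^2$ and $R(\kappa)\preceq\omega^3$. We conclude that
\[
N\eta(\widehat\kappa)^2+R(\widehat\kappa)\preceq\omega^4=(Nm)^{1/5},
\]
which implies the proposition.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{propA2}]
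\textbf{Step 1: the scale $\widehat v$.}
By \eqref{train} and Lemma \ref{lem1}, the mean of $F(\kappa^*)/(n_0|\KK|)$ is at least $1/2$ and is $\preceq1$. Its variance is $\preceq1/(n_0|\KK|)$, and so tends to zero. Moreover,
\[
\tfrac12F(\kappa^*)-R(\widehat\kappa)\le F(\widehat\kappa)\le F(\kappa^*).
\]
With Proposition \ref{propA1}, this proves the assertion on $\widehat v$. From now on we work on the event on which these bounds and those of Proposition \ref{propA1} hold. On this event $1/\widehat r\le10N^{1/10}$ and $\widehat r\preceq N^{-1/10}$.

\textbf{Step 2: removing the leakage and the mean.}
Let $\mathsf Z_k$ and $\widehat{\mathsf Z}_k$ be the $p\times q$ matrices whose columns are $q^{-1/2}$ times the blocks of $z_k$ and of $(Z_{i,k}(\widehat\kappa))_{i\in\mathcal I}$, respectively. Put
\[
E_k=\widehat{\mathsf Z}_k-\mathsf Z_k,\qquad A_k=(\mathsf Z_k\mathsf Z_k^\TT+\widehat rI)^{-1}.
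\]
Then $A_k-\widehat A_k=A_k(E_k\widehat{\mathsf Z}_k^\TT+\mathsf Z_kE_k^\TT)\widehat A_k$. By the singular value decomposition, $\|A_k\mathsf Z_k\|$ and $\|\widehat A_k\widehat{\mathsf Z}_k\|$ are at most $\widehat r^{-1/2}/2$. Thus $\|A_k-\widehat A_k\|_F\le\widehat r^{-3/2}\|E_k\|_F$, and
\begin{equation}\label{A1}
\sum_{k\in\KK}\|A_k-\widehat A_k\|_F^2\le\frac2{\widehat r^3q}\Bigl(R(\widehat\kappa)+\sum_{k\in\KK}|\mu_k|^2\Bigr)
\preceq N^{3/10}\,\frac pN\,(Nm)^{1/4}\le mpN^{-2/5}.
\end{equation}

\textbf{Step 3: the sampling error.}
Let $\overline\Sigma_k$ be the sum of $\EE[\mathsf Z_k\mathsf Z_k^\TT]$ and the average, over the training blocks, of the $p\times p$ Gram matrices of the functions $P_0g_{i,k}$. By \eqref{rep} and translation invariance,
\begin{equation}\label{sand}
(1-\iota_N)\Sigma_k\le\overline\Sigma_k\le(1+\iota_N)\Sigma_k .
\end{equation}
The added average is positive semidefinite, with trace at most $v_k/q$ by Lemma \ref{lem3}. Each entry of $\mathsf Z_k\mathsf Z_k^\TT$ is a quadratic form in $z_k$ whose symmetric matrix has squared Hilbert--Schmidt norm at most $1/q$. By \eqref{train}, its variance is at most $18v_k^2/q$. Hence, for $k\in\KK$,
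\[
\EE\bigl[\|\mathsf Z_k\mathsf Z_k^\TT-\overline\Sigma_k\|_F^2\bigr]\preceq p^2/q\preceq pN^{-1/2}.
\]
Put $\overline A_k=(\overline\Sigma_k+\widehat rI)^{-1}$. The resolvent identity gives
\[
\|A_k-\overline A_k\|_F^2\le\widehat r^{-4}\|\mathsf Z_k\mathsf Z_k^\TT-\overline\Sigma_k\|_F^2,
\]
and $\widehat r^{-4}\lesssim N^{2/5}$. By Markov's inequality and \eqref{A1},
\[
\sum_{k\in\KK}\|\widehat A_k-\overline A_k\|_F^2=o_p(mpN^{-1/20}).
\]
Since $\|\Sigma_k\|\le2v_k\preceq1$ on $\KK$, we obtain
\begin{equation}\label{A2}
\sum_{k\in\KK}\|\Sigma_k^{1/2}(\widehat A_k-\overline A_k)\Sigma_k^{1/2}\|_F^2=o_p(mp).
\end{equation}

\textbf{Step 4: the regularization error.}
By \eqref{sand}, the matrix $\Sigma_k^{1/2}\overline A_k\Sigma_k^{1/2}$ differs from $\Sigma_k(\Sigma_k+\widehat rI)^{-1}$ by at most $\iota_N/(1-\iota_N)$ in operator norm. By Lemma \ref{lem2}(3),
\[
\|\Sigma_k(\Sigma_k+\widehat rI)^{-1}-I\|_F^2\le\sum_{j=1}^p\frac{\widehat r}{\widehat r+j^2/(p+1)^2}\le\frac\pi2(p+1)\sqrt{\widehat r}=o(p).
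\]
Thus $\|\Sigma_k^{1/2}\overline A_k\Sigma_k^{1/2}-I\|_F^2=o(p)$ uniformly in $k\in\KK$. Together with \eqref{A2}, this gives
\[
\sum_{k\in\KK}\|\Sigma_k^{1/2}\widehat A_k\Sigma_k^{1/2}-I\|_F^2=o_p(mp).
\]
The symmetric matrices $\Sigma_k^{1/2}\widehat A_k\Sigma_k^{1/2}$ and $\widehat A_k^{1/2}\Sigma_k\widehat A_k^{1/2}$ have the same eigenvalues, and the proposition follows.
\end{proof}

\end{document}
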